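# Short proofs of the Nesterov–Scrimali theorems on strongly monotone variational and quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main results of Nesterov and Scrimali for Lipschitz continuous strongly monotone operators. For variational inequalities, we obtain their rate of convergence for the merit function from a one-step inequality, proved by completing a square. The same inequality replaces their separate analysis of the damping step. For quasi-variational inequalities whose projections are uniformly Lipschitz in the parameter, we obtain their bound on the relaxation operator from the triangle inequality for two reflections. When this bound is below one, unique solvability and the rate of their two-level scheme follow. The methods are unchanged, no assumption is added, and no constant in these theorems gets worse.

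**Keywords:** variational inequality, quasi-variational inequality, strong monotonicity, dual extrapolation, reflection, rate of convergence.

## 1 Introduction

### 1.1 Motivation

Consider a variational inequality (VI) whose operator is $L$-Lipschitz and $\mu$-strongly monotone, and let $\gamma=L/\mu$. Building on dual extrapolation [5], Nesterov and Scrimali [6] constructed a method that decreases a strongly convex merit function at the rate $\exp\{-k/(\gamma+1)\}$. This is their main theorem [6, Theorem 3].

They applied it to quasi-variational inequalities (QVI) in which the projection onto the feasible set varies at a rate $\alpha$. For $\alpha<1/\gamma$ they proved unique solvability and linear convergence of a two-level scheme [6, Theorems 6–8]. The earlier condition of Noor and Oettli [7] required $\alpha$ of order $1/\gamma^2$.

Stonyakin [9] extended the VI method to adaptive steps, following the original proof. Cohen, Sidford and Tian [1] and Kotsalis, Lan and Li [2] gave short analyses with the same order of complexity. Their linear rates concern other methods and the distance to the solution, so they do not contain the estimate of [6]. Wachsmuth [10] found a short proof of unique solvability when the feasible sets are translates of one set, and showed that the threshold $1/\gamma$ is sharp. His change of variables relies on the translation structure.

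The aim of this paper is to simplify the proofs of the original statements in their full generality.

### 1.2 Contents

In Section 2 we prove the main theorem. We keep the quadratic model of [6], its initial estimate and the averaging argument. We do not need the preliminary study of the merit function or the parametric recursion for the maximum of the model [6, Theorems 1 and 2]. Instead, Lemma 1 shows that each new term of the model is cancelled by the curvature of the previous ones.

Lemma 1 is an estimate of the usual extragradient kind (compare [4, Lemma 3.1] and [1, Proposition 1]). A weaker form, with an extra term in $\mu$, is implicit in [6] and appears in the proof of [9, Theorem 2]. Without that term, the computation reduces to completing one square.

In Section 3 we give a different proof of the Lipschitz bound for the relaxation operator. One triangle inequality between reflections replaces the auxiliary projected point and the chain of variational inequalities in [6]. The idea of sending the step size to infinity comes from [6]. Reflections are a classical tool in splitting methods [3], and Ramazannejad [8] used them in an algorithm for QVI.

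In Section 4 we analyze the two-level scheme. A second use of Lemma 1 makes all three error bounds of [6, Lemma 3] unnecessary and improves the constant $3$ to $\sqrt5$.

### 1.3 Notation

We work in a real Hilbert space $E$. The setting of [6] is a finite-dimensional space with norm $\langle Bx,x\rangle^{1/2}$ and an operator $g$ with values in the dual space. To recover it, take $\langle Bx,y\rangle$ as the inner product and replace $g$ by $B^{-1}g$. This preserves all constants and iterates.

The projection $p=\pi_Q(z)$ onto a nonempty closed convex set $Q$ is the unique point of $Q$ with
$$
\langle z-p,\,x-p\rangle\le 0\qquad\forall x\in Q. \tag{1.1}
$$
Expanding a square, we get
$$
\|x-z\|^2\ \ge\ \|x-p\|^2+\|p-z\|^2\qquad\forall x\in Q. \tag{1.2}
$$

Recall that both $\pi_Q$ and the *reflection* $2\pi_Q-I$ are nonexpansive. Indeed, write $z_1-z_2=a+b$ with $a=\pi_Q(z_1)-\pi_Q(z_2)$. Two applications of (1.1) give $\langle a,b\rangle\ge0$, so $\|a\|$ and $\|a-b\|$ are at most $\|a+b\|$.

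The only other result we use is Banach's fixed point theorem.

## 2 Rate of convergence for strongly monotone VI

Let $Q\subseteq E$ be nonempty, closed and convex, and let $0<\mu\le L$. Suppose that $g:Q\to E$ satisfies, for all $x,y\in Q$,
$$
\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|g(x)-g(y)\|\le L\|x-y\|. \tag{2.1}
$$
Put $\gamma=L/\mu$. The VI problem reads:
$$
\text{Find } x^*\in Q:\qquad \langle g(x^*),x-x^*\rangle\ge0\quad\forall x\in Q. \tag{2.2}
$$
By (1.1), for every $t>0$ it is equivalent to
$$
x^*=\pi_Q\big(x^*-t\,g(x^*)\big). \tag{2.3}
$$
For $t=\mu/L^2$, the map on the right has Lipschitz constant at most $(1-2t\mu+t^2L^2)^{1/2}<1$. So the solution exists and is unique.

The merit function of [6] is
$$
f(y)=\sup_{x\in Q}\phi_x(y),\qquad \phi_x(y)=\langle g(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .
$$
Choosing $x=x^*$, we see that
$$
f(y)\ \ge\ \phi_{x^*}(y)\ \overset{(2.2)}{\ge}\ \tfrac\mu2\|y-x^*\|^2\qquad\forall y\in Q. \tag{2.4}
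$$

For $u\in Q$, denote the projected step by $u^+=\pi_Q\big(u-\tfrac1L g(u)\big)$.

**Lemma 1** *For all $u,x\in Q$,*
$$
\langle g(u^+),u^+-x\rangle\ \le\ \tfrac L2\|u-x\|^2. \tag{2.5}
$$

**Proof:**
Let $a=u-u^+$ and $b=u^+-x$. By (1.1), $\langle g(u),b\rangle\le L\langle a,b\rangle$. Since $\|g(u^+)-g(u)\|\le L\|a\|$, we get
$$
\langle g(u^+),b\rangle\ \le\ L\langle a,b\rangle+L\|a\|\,\|b\|\ \le\ \tfrac L2\|a+b\|^2. \qquad\Box
$$

Given points $y_i\in Q$ and weights $\lambda_i>0$, define
$$
S_k=\sum_{i=0}^k\lambda_i,\qquad 
\Psi_k(x)=\sum_{i=0}^k\lambda_i\Big[\langle g(y_i),y_i-x\rangle-\tfrac\mu2\|y_i-x\|^2\Big].
$$
The following scheme is method (2.10) of [6], with its second maximization written as a projection.
$$
\boxed{
\begin{array}{ll}
\textbf{Input:} & y_0=\bar x\in Q,\quad \lambda_0=1.\\[1ex]
\textbf{Iteration } (k\ge0)\textbf{:} & x_k=\arg\max\limits_{x\in Q}\Psi_k(x),\quad y_{k+1}=x_k^+,\quad \lambda_{k+1}=\frac{\mu}{L}S_k.\\[1ex]
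\textbf{Output:} & \tilde y_k=\frac1{S_k}\sum\limits_{i=0}^k\lambda_iy_i.
\end{array}} \tag{2.6}
$$

The next statement is Theorem 3 of [6]. We keep an intermediate constant $C$ for use in Section 4.

**Theorem 1** *Let $g$ satisfy (2.1), and put*
$$
C=\langle g(x^*),\bar x-x^*\rangle+\tfrac{L^2}{2\mu}\|\bar x-x^*\|^2 .
$$
*For every $k\ge0$, the output of (2.6) satisfies*
$$
\tfrac\mu2\|\tilde y_k-x^*\|^2\ \le\ f(\tilde y_k)\ \le\ C\exp\Big\{-\tfrac k{\gamma+1}\Big\}. \tag{2.7}
$$
*Moreover,*
$$
C\ \le\ f(\bar x)+\tfrac{\mu(\gamma^2-1)}2\|\bar x-x^*\|^2\ \le\ \gamma^2f(\bar x). \tag{2.8}
$$

**Proof:**
We show by induction that $\Psi_k(x)\le C$ for all $x\in Q$. For $k=0$,
$$
\Psi_0(x)\ \overset{(2.1)}{\le}\ \langle g(x^*),\bar x-x\rangle+\Big[L\|\bar x-x^*\|\,\|\bar x-x\|-\tfrac\mu2\|\bar x-x\|^2\Big]\ \le\ C,
$$
where we apply (2.2) to the first term and maximize the bracket over $\|\bar x-x\|$.

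Assume the claim for $k$. Up to an additive constant, $\Psi_k(x)$ equals $-\frac{\mu S_k}2\|x-z_k\|^2$ for some $z_k\in E$. Thus $x_k=\pi_Q(z_k)$, and (1.2) gives $\Psi_k(x)\le C-\frac{\mu S_k}2\|x-x_k\|^2$ on $Q$. Hence
$$
\begin{aligned}
\Psi_{k+1}(x)\ &\le\ \Psi_k(x)+\lambda_{k+1}\langle g(x_k^+),x_k^+-x\rangle\\
&\overset{(2.5)}{\le}\ C-\tfrac{\mu S_k}2\|x-x_k\|^2+\tfrac{L\lambda_{k+1}}2\|x-x_k\|^2\ =\ C,
\end{aligned}
$$
which completes the induction.

By convexity of $\phi_x$ and strong monotonicity of $g$, every $x\in Q$ satisfies
$$
S_k\,\phi_x(\tilde y_k)\ \le\ \sum_{i=0}^k\lambda_i\phi_x(y_i)\ \overset{(2.1)}{\le}\ \Psi_k(x)\ \le\ C .
$$
Therefore $f(\tilde y_k)\le C/S_k=C\big(1-\frac1{\gamma+1}\big)^k$. Together with (2.4), this gives (2.7). Both inequalities in (2.8) also follow from (2.4), because $C=\phi_{x^*}(\bar x)+\frac{\mu(\gamma^2-1)}2\|\bar x-x^*\|^2$. $\Box$

## 3 Relaxation operator and solvability of QVI

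From now on, $g$ satisfies (2.1) on $E$. Let $\mathcal Q(x)$, $x\in E$, be nonempty closed convex sets such that, for some $\alpha\ge0$,
$$
\|\pi_{\mathcal Q(x)}(z)-\pi_{\mathcal Q(y)}(z)\|\le\alpha\|x-y\|\qquad\forall x,y,z\in E. \tag{3.1}
$$
The QVI problem reads:
$$
\text{Find } x_*\in\mathcal Q(x_*):\qquad\langle g(x_*),y-x_*\rangle\ge0\quad\forall y\in\mathcal Q(x_*). \tag{3.2}
$$
The *relaxation operator* $T$ sends $x$ to the solution of (2.2) on $Q=\mathcal Q(x)$. Its fixed points are exactly the solutions of (3.2). The next statement combines Theorem 6 and Corollary 2 of [6].

**Theorem 2** *Under (2.1) and (3.1), the operator $T$ is $\alpha\gamma$-Lipschitz. In particular, if $\alpha\gamma<1$, then (3.2) has exactly one solution.*

**Proof:**
Fix $x_1,x_2\in E$ and put
$$
T_i=T(x_i),\qquad d=T_1-T_2,\qquad s=g(T_1)-g(T_2),\qquad \eta=\alpha\|x_1-x_2\|.
$$
Let $t>0$. By (2.3), the reflection $2\pi_{\mathcal Q(x_i)}-I$ maps $T_i-tg(T_i)$ to $T_i+tg(T_i)$. The two reflections are nonexpansive, and by (3.1) they differ by at most $2\eta$ at every point. So the triangle inequality gives
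$$
\|d+ts\|\ \le\ \|d-ts\|+2\eta .
$$
Squaring, we obtain $t\langle s,d\rangle\le\eta\|d-ts\|+\eta^2$. Divide by $t$ and let $t\to\infty$. Then
$$
\mu\|d\|^2\ \overset{(2.1)}{\le}\ \langle s,d\rangle\ \le\ \eta\|s\|\ \overset{(2.1)}{\le}\ \eta L\|d\| ,
$$
so $\|d\|\le\gamma\eta$. The second assertion follows from Banach's theorem. $\Box$

## 4 Two-level scheme for QVI

The inner method of [6] is (2.6) preceded by one damping step. For $\hat x\in Q$, let $\tilde y_N(Q,\hat x)$ be the output of (2.6) after $N$ iterations from $\bar x=\hat x^+$. The following estimate is Theorem 7 of [6], with $\sqrt5$ in place of $3$.

**Corollary 1** *Let $g$ satisfy (2.1) on $Q$, and let $x^*$ solve (2.2). For all $\hat x\in Q$ and $N\ge0$,*
$$
\|\tilde y_N(Q,\hat x)-x^*\|\ \le\ \sqrt5\,\gamma\exp\Big\{-\tfrac N{2(\gamma+1)}\Big\}\,\|\hat x-x^*\|. \tag{4.1}
$$

**Proof:**
Let $r=\|\hat x-x^*\|$. The map $u\mapsto u^+$ is $2$-Lipschitz and fixes $x^*$, so $\|\bar x-x^*\|\le2r$. Also,
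$$
\langle g(x^*),\bar x-x^*\rangle\ \overset{(2.1)}{\le}\ \langle g(\bar x),\bar x-x^*\rangle\ \overset{(2.5)}{\le}\ \tfrac L2r^2 .
$$
Thus $\frac2\mu C\le(\gamma+4\gamma^2)r^2\le5\gamma^2r^2$, and (2.7) gives (4.1). $\Box$

Suppose that $\delta=1-\alpha\gamma$ is positive. As in [6], set $\hat N=\big\lfloor2(\gamma+1)\ln\frac{12\gamma}\delta\big\rfloor+1$. For $N=\hat N$, the factor multiplying $\|\hat x-x^*\|$ in (4.1) is at most $\delta/4$. The two-level scheme is
$$
\boxed{\ u_0\in E;\qquad \hat x_k=\pi_{\mathcal Q(u_k)}(u_k),\qquad u_{k+1}=\tilde y_{\hat N}\big(\mathcal Q(u_k),\hat x_k\big),\qquad k\ge0.\ } \tag{4.2}
$$
Our last theorem contains Theorem 8 of [6].

**Theorem 3** *Assume (2.1), (3.1) and $\delta>0$, and let $x_*$ be the solution of (3.2). For all $k\ge0$, the iterates of (4.2) satisfy*
$$
\|u_k-x_*\|\ \le\ \big(1-\tfrac\delta2\big)^k\|u_0-x_*\|\ \le\ \tfrac1\delta\exp\big\{-\tfrac\delta2k\big\}\,\|u_0-T(u_0)\|. \tag{4.3}
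$$

**Proof:**
By Theorem 2, $\|T(u)-x_*\|\le(1-\delta)\|u-x_*\|$ for every $u\in E$. Consequently,
$$
\delta\|u-x_*\|\ \le\ \|u-T(u)\|\ \le\ 2\|u-x_*\|. \tag{4.4}
$$
Since $T(u_k)$ solves the VI on $\mathcal Q(u_k)$, we have
$$
\|u_{k+1}-T(u_k)\|\ \overset{(4.1)}{\le}\ \tfrac\delta4\|\hat x_k-T(u_k)\|\ \overset{(1.2)}{\le}\ \tfrac\delta4\|u_k-T(u_k)\|\ \overset{(4.4)}{\le}\ \tfrac\delta2\|u_k-x_*\|.
$$
Adding the bound on $\|T(u_k)-x_*\|$, we get $\|u_{k+1}-x_*\|\le(1-\frac\delta2)\|u_k-x_*\|$. This proves the first inequality in (4.3). The second follows from (4.4) with $u=u_0$. $\Box$

Each outer iteration needs at most $2\hat N+1$ values of $g$. So, for $0<\epsilon<\|u_0-T(u_0)\|/\delta$, scheme (4.2) reaches $\|u_k-x_*\|\le\epsilon$ after at most
$$
(2\hat N+1)\Big\lceil\tfrac2\delta\ln\tfrac{\|u_0-T(u_0)\|}{\delta\epsilon}\Big\rceil
$$
evaluations. The expression in [6, Corollary 3] is the product of the unrounded numbers of inner and outer iterations. The count above also includes the rounding, the damping step and the two evaluations per inner iteration.
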